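# On the exact extent of non-identifiability of unified skew-$t$ distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuting the latent variables of a unified skew-normal or skew-elliptical distribution is known to leave it unchanged. We give a necessary and sufficient condition for two parameter values to produce the same unified skew-$t$ distribution, for arbitrary latent dimensions and degrees of freedom, the skew-normal limit included. Location, scale and degrees of freedom are always identified, and the other parameters are identified exactly through a finite list of explicit coefficients. A coincidence which holds for one finite value of the degrees of freedom holds for every elliptical generator. We also characterize all linear relations among the densities. It follows that the family and its finite mixtures are almost everywhere identifiable up to permutations.

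*Keywords:* Finite mixture, Identifiability, Iterated integral, Latent variable, Unified skew-elliptical distribution, Unified skew-$t$ distribution.

## 1 The Unified Skew-Normal Distribution and Its Elliptical Extensions

### 1.1 Earlier work

The unified skew-normal (SUN) distribution of Arellano-Valle and Azzalini (2006) is the law of $d$ components of a normal vector, given that $m$ further latent components exceed fixed thresholds. Starting from an elliptical vector gives the unified skew-elliptical (SUE) class of Arellano-Valle and Genton (2010). Its main heavy-tailed member is the unified skew-$t$ (SUT) distribution, studied in detail by Wang et al. (2024).

Wang et al. (2023) showed that none of these families is identifiable when $m>1$, because the latent variables can be permuted. Their main proposition concerns linear changes of the latent vector, with the location, scale, latent dimension and generator held fixed. It leaves open when two unrelated parameter values give the same distribution. Castro et al. (2013) examine identification with one latent normal variable. Wang et al. (2024) and Karling et al. (2024) give sufficient conditions for changing the latent dimension.

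For finite mixtures, Holzmann et al. (2006) cover symmetric $t$ components. Particular skewed components are considered by Otiniano et al. (2015), Murray et al. (2017) and Jain et al. (2019). We know of no published converse to permutation invariance for the general SUT family.

### 1.2 The densities and the aim of this paper

Let $(U_0,U_1)\in\mathbb R^m\times\mathbb R^d$ have a centred $t$ distribution with $\nu\in(0,\infty]$ degrees of freedom, where $\nu=\infty$ means normal. Its dispersion matrix is a positive definite correlation matrix
$$\begin{pmatrix}\bar\Gamma&\Delta^\top\\ \Delta&\bar\Omega\end{pmatrix}.$$
Let $\omega$ be a positive diagonal matrix, $\Omega=\omega\bar\Omega\omega$ and $\theta=(\xi,\Omega,\Delta,\tau,\bar\Gamma)$. Denote by $f_{\theta,\nu}$ the density of $\xi+\omega U_1$ given $U_0+\tau>0$, and put $p_{\theta,\nu}=\Pr(U_0+\tau>0)$.

It is convenient to add one coordinate to the observation. For $x=(y,s)\in\mathbb R^d\times\mathbb R$, define
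$$L(x)=s\tau+\Delta^\top\bar\Omega^{-1}\omega^{-1}(y-s\xi),\qquad \Sigma=\bar\Gamma-\Delta^\top\bar\Omega^{-1}\Delta,\qquad F_\theta(x)=\Phi_m\{L(x);\Sigma\}. \tag{1}$$
Here $\Phi_m(\cdot\,;\Sigma)$ and $\phi_m(\cdot\,;\Sigma)$ are the $\mathcal N_m(0,\Sigma)$ distribution function and density, with $\Phi_0=1$, and $\Phi,\phi$ are their standard univariate versions.

For any prescribed $\xi$ and $\Omega$, every function $\Phi_m\{L(x);\Sigma\}$ with $L$ linear and $\Sigma>0$ is some $F_\theta$. To see this, solve (1) for $\tau,\Delta,\bar\Gamma$, and rescale the latent variables so that $\bar\Gamma$ has unit diagonal.

The SUN density is
$$f_{\theta,\infty}(y)=\phi_d(y-\xi;\Omega)\,F_\theta(y,1)/p_{\theta,\infty}. \tag{2}$$
For $\nu<\infty$, write the $t$ vector as a normal vector divided by an independent $(\chi^2_\nu/\nu)^{1/2}$ variable. Conditioning on that variable gives
$$f_{\theta,\nu}(y)=K\,M^{\nu+d}(Q,F_\theta)(y,1)/p_{\theta,\nu}, \tag{3}$$
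where $K>0$ depends only on $d,\nu,\Omega$, and
$$Q(x)=\nu s^2+(y-s\xi)^\top\Omega^{-1}(y-s\xi),\qquad M^a(Q,F)(x)=\int_0^\infty v^{a-1}\exp\{-v^2Q(x)/2\}\,F(vx)\,dv .$$

Our aim is to decide when $f_{\theta,\nu}=f_{\tilde\theta,\tilde\nu}$, without restrictions on either side. The answer is Theorem 5. The difficult case is $\nu<\infty$: the integral in (3) reduces a function of $d+1$ variables to a function of $d$ variables, and we must show that nothing is lost. Theorem 7 then shows that the SUT family has only those coincidences which every elliptical generator has.

## 2 When Two Distributions of the Family Coincide

We first define the coefficients which enter the criterion. Let $W\sim\mathcal N_m(0,\Sigma)$. For $S\subseteq\{1,\dots,m\}$ and $i\notin S$, consider the linear form
$$\ell_{i|S}=\frac{L_i-\Sigma_{iS}\Sigma_{SS}^{-1}L_S}{(\Sigma_{ii}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si})^{1/2}},$$
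and write $\ell_i=\ell_{i|\emptyset}$. Let $\Psi_S$ be the correlation matrix of $(W_i)_{i\notin S}$ given $W_S$, and set $F_S=\Phi_{m-|S|}\{(\ell_{i|S})_{i\notin S};\Psi_S\}$. Then $F_\emptyset=F_\theta$, each $F_S$ is positive, and
$$dF_S=\sum_{i\notin S}\phi(\ell_{i|S})\,F_{S\cup\{i\}}\,d\ell_{i|S}. \tag{4}$$

Put $E=\mathbb R^{d+1}$ if $\nu<\infty$, and $E=\mathbb R^d\times\{0\}$ if $\nu=\infty$. In both cases let $X=(0,1)+E$. Call a linear form *inert* if it vanishes on $E$. Inert forms are constant on $X$, and for $\nu<\infty$ only the zero form is inert.

Fix any $e\in E$ at which no non-inert $\ell_{i|S}$ vanishes, using the same $e$ for all parameter values under comparison. The limit
$$\kappa_S=\lim_{t\to-\infty}F_S(x+te)$$
does not depend on $x\in X$. It is $0$ if $\ell_{i|S}(e)>0$ for some $i\notin S$. Otherwise it is the normal probability obtained from $F_S$ by retaining only the inert components, and it is $1$ if there are none.

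A *word* is a finite, possibly empty, sequence of linear forms which are positive at $e$. A *chain* is a possibly empty sequence $(i_1,\dots,i_k)$ of distinct indices such that none of
$$\ell_{i_1},\quad \ell_{i_2|\{i_1\}},\quad\dots,\quad \ell_{i_k|\{i_1,\dots,i_{k-1}\}}$$
is inert. Multiplying each of these forms by its sign at $e$ gives the word of the chain. Let $\varepsilon$ be the product of these signs, and $S=\{i_1,\dots,i_k\}$. Define
$$C_\theta(w)=\sum_{\text{chains with word }w}\varepsilon\,\kappa_S . \tag{5}$$
Fewer than $3\,m!$ of these coefficients are non-zero. They are the same for all finite $\nu$, and they are integers when no $\ell_{i|S}$ is inert.

We need three lemmas. The first concerns smooth complex-valued functions of a real variable $t$. Two such functions are identified if they agree for all large $t$, and a prime denotes $d/dt$.

A non-zero function $h$ is *hyperexponential* if $h'=\rho h$ for a rational function $\rho$. Two such functions are *similar* if their ratio is rational. Let $\mathcal R$ be the complex span of the hyperexponential functions. It is a ring closed under differentiation, and we write $\mathcal R'=\{r':r\in\mathcal R\}$.

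Given a sum of pairwise dissimilar hyperexponential terms, divide it by one term and differentiate. This removes exactly one term and leaves the others pairwise dissimilar. Hence any non-empty sum of this kind can be turned into $1$ by such divisions and differentiations, and in particular it is non-zero. Thus $\mathcal R$ is the direct sum of the spaces $\mathbb C(t)h$, one for each similarity class. Each of these spaces is closed under differentiation, so linear independence, also modulo $\mathcal R'$, can be checked one class at a time.

Say that non-zero constants have *height* $0$. Say that $G$ has height $k\ge1$ if
$$G'=u_1G_1+\dots+u_pG_p,$$
where $u_1,\dots,u_p\in\mathcal R$ are linearly independent modulo $\mathcal R'$, and the $G_j$ have heights whose maximum is $k-1$. Let $\mathcal I_k$ be the $\mathcal R$-span of the functions of height at most $k$, with $\mathcal I_{-1}=\{0\}$.

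The next lemma is a form of the known independence of iterated integrals. The first part of its proof follows Deneufchâtel et al. (2011, Theorem 1), adapted from a field to the ring $\mathcal R$.

**Lemma 1.** *Let $p\ge1$. If $G_1,\dots,G_p$ have height $k$ and $r_1,\dots,r_p\in\mathcal R$ are linearly independent over $\mathbb C$, then $\sum_jr_jG_j\notin\mathcal I_{k-1}$. In particular, a function with a height is non-zero, and its height is unique.*

*Proof.* Choose a basis $(b_\alpha)$ of a complement of $\mathcal R'$ in $\mathcal R$. For finite strings $\sigma$ of indices, put $I_\emptyset=1$ and let $I_{\alpha\sigma}$ be a primitive of $b_\alpha I_\sigma$.

We claim that the $I_\sigma$ are linearly independent over $\mathcal R$. Otherwise, choose a non-trivial relation $\sum r_\sigma I_\sigma=0$ whose greatest string length $n$ is minimal, and which has as few strings of length $n$ as possible. Clearly $n\ge1$. Differentiation gives
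$$\sum_\sigma\Big(r_\sigma'+\sum_\alpha b_\alpha r_{\alpha\sigma}\Big)I_\sigma=0,$$
in which the coefficients of the strings of length $n$ have simply been differentiated. By the divisions and differentiations described above, we may therefore assume that $r_{\beta\sigma_0}=1$ for some string $\beta\sigma_0$ of length $n$. The differentiated relation is then trivial, by minimality. So the $r_{\alpha\sigma_0}$ are constants, not all zero, and $\sum_\alpha r_{\alpha\sigma_0}b_\alpha=-r_{\sigma_0}'\in\mathcal R'$. This contradiction proves the claim.

Let $\mathcal J_k$ be the $\mathcal R$-span of the $I_\sigma$ with $|\sigma|\le k$, with $\mathcal J_{-1}=\{0\}$. If $u=g'+\sum_\alpha c_\alpha b_\alpha$ with $g\in\mathcal R$, then
$$\int uI_\sigma=\sum_\alpha c_\alpha I_{\alpha\sigma}+gI_\sigma-\int gI_\sigma' .$$
By induction on $|\sigma|$, this is congruent to $\sum_\alpha c_\alpha I_{\alpha\sigma}$ modulo $\mathcal J_{|\sigma|}$.

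It follows by induction on $k$ that a function of height $k$ is congruent modulo $\mathcal J_{k-1}$ to $\sum_{|\sigma|=k}\gamma_\sigma I_\sigma$, with constants $\gamma_\sigma$ not all zero. Indeed, suppose that $u_j$ has coordinates $c_{j\alpha}$ modulo $\mathcal R'$, and that $G_j$ has coefficients $\gamma_{j\sigma}$ in length $k-1$. Then $\gamma_{\alpha\sigma}=\sum_jc_{j\alpha}\gamma_{j\sigma}$, and the vectors $(c_{j\alpha})_\alpha$ are linearly independent.

Consequently $\mathcal I_{k-1}\subseteq\mathcal J_{k-1}$. In the sum $\sum_jr_jG_j$ of the statement, the coefficient of $I_\sigma$ for $|\sigma|=k$ is $\sum_j\gamma_{j\sigma}r_j$, which is non-zero for some $\sigma$. ∎

For a word $w=(\lambda_1,\dots,\lambda_k)$, put
$$H_w(x)=\int_{t_k<\dots<t_1<0}\ \prod_{j=1}^k\lambda_j(e)\,\phi\{\lambda_j(x+t_je)\}\,dt_1\cdots dt_k,\qquad H_\emptyset=1 .$$
The expansion below is a version of the signed decomposition into orthoscheme probabilities which Miwa et al. (2003) use for numerical purposes. We also need its uniqueness.

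**Lemma 2.** *On $X$ we have $F_\theta=\sum_wC_\theta(w)H_w$. Moreover, take a non-trivial finite linear combination of the $H_w$, and a point $x\in X$ at which the distinct forms in its words have distinct values. Its restriction to $t\mapsto x+te$ has a height. In particular, the $H_w$ are linearly independent on $X$.*

*Proof.* By (4),
$$F_S(x)=\kappa_S+\sum_{i\notin S}\int_{-\infty}^0\ell_{i|S}(e)\,\phi\{\ell_{i|S}(x+te)\}\,F_{S\cup\{i\}}(x+te)\,dt .$$
Inert forms contribute nothing to the sum, and $\phi$ is even. Iteration from $S=\emptyset$ gives the expansion.

Along $x+te$, the derivative of $\sum_wa_wH_w$ is $\sum_\lambda u_\lambda\sum_wa_{\lambda w}H_w$, where $u_\lambda(t)=\lambda(e)\phi\{\lambda(x)+t\lambda(e)\}$. The $u_\lambda$ are distinct normal densities, so they are pairwise dissimilar. None belongs to $\mathcal R'$, because $\rho'(z)-z\rho(z)=1$ has no rational solution: comparing orders excludes poles, and comparing degrees excludes polynomials. Hence the $u_\lambda$ are linearly independent modulo $\mathcal R'$, and induction on the greatest word length shows that the combination has a height. Since $X$ spans $\mathbb R^{d+1}$, almost every $x\in X$ has the required property. ∎

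The third lemma deals with the integral in (3). We work on a plane, with coordinates $x=(t,s)$. Let $\mathcal F_m$ be the real span of the functions $\Phi_n(Bx;\Sigma)$ with $0\le n\le m$, $B\in\mathbb R^{n\times2}$ and $\Sigma>0$. Let $\mathcal F=\bigcup_m\mathcal F_m$.

For $F\in\mathcal F$, take the least $m$ with $F\in\mathcal F_m$. By collecting terms in (4), fix an expansion
$$dF=\sum_\ell\exp(-\ell^2/2)\,F_\ell\,d\ell,\qquad 0\ne F_\ell\in\mathcal F_{m-1}, \tag{6}$$
over finitely many non-zero linear forms with distinct squares. The sum is empty exactly when $F$ is constant. We denote the forms in the expansion of $F_\ell$ by $\mu$, and their coefficients by $F_{\ell\mu}$.

For a positive definite quadratic form $Q$ on the plane, put $Q_\ell=Q+\ell^2$ and $Q_{\ell\mu}=Q_\ell+\mu^2$. A difference of two squares of linear forms is never definite on a plane. Therefore
$$Q_\ell\not\propto Q,\qquad\text{and}\qquad Q_\ell\propto Q_{\tilde\ell}\ \text{ only if }\ \ell^2=\tilde\ell^{\,2}. \tag{7}$$
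Functions on the plane become functions of $t$ on setting $s=1$, although $F(0)$ will still denote the value at the origin of the plane. Each positive definite form then has two simple non-real roots, and non-proportional forms have no root in common. Also,
$$\ell^*=\ell'Q-\ell Q'/2=Q^{3/2}\,(\ell/Q^{1/2})'$$
is a non-zero real polynomial of degree at most one. Thus neither $\ell$ nor $\ell^*$ vanishes at a non-real point.

**Lemma 3.** *Let $a>0$ and $0\ne F\in\mathcal F$. For some $k\ge0$, the function $M^a(Q,F)$ is congruent modulo $\mathcal I_{k-1}$ to a non-empty sum $\sum_ir_iG_i$ in which every $G_i$ has height $k$.*

*If $a$ is not an even integer, there is one term, with $r_1=Q^{-a/2}$. If $a$ is an even integer, the $r_i$ are distinct members of the list consisting of $Q^{-a/2}$ and the functions*
$$r_{a,Q,\ell}=\ell\sum_{j=1}^{a/2}b_{aj}\,Q^{-j}\,Q_\ell^{\,j-(a+1)/2},$$
*where $\ell$ runs through the forms in (6) and the $b_{aj}$ are positive constants.*

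*Proof.* A change of variable gives
$$Q^{a/2}M^a(Q,F)=\int_0^\infty v^{a-1}\exp(-v^2/2)\,F(vx/Q^{1/2})\,dv .$$
All functions in $\mathcal F$ are bounded, so we may differentiate under the integral. By (6),
$$\{Q^{a/2}M^a(Q,F)\}'=Q^{a/2-1}\sum_\ell\ell^*M^{a+1}(Q_\ell,F_\ell). \tag{8}$$
Next, integrate the $v$-derivative of $v^a\exp(-v^2Q/2)F(vx)$ over $(0,\infty)$. For $a>0$ and for $a=0$, respectively, we obtain
$$Q\,M^{a+2}(Q,F)=aM^a(Q,F)+\sum_\ell\ell\,M^{a+1}(Q_\ell,F_\ell), \tag{9}$$
$$Q\,M^{2}(Q,F)=F(0)+\sum_\ell\ell\,M^{1}(Q_\ell,F_\ell). \tag{10}$$

*First, suppose that $a$ is not an integer.* We show by induction on $m$, for all such $a$ and all $Q$, that $G^a(Q,F)=Q^{a/2}M^a(Q,F)$ has a height. If $F$ is constant, $G^a(Q,F)$ is a non-zero constant. Otherwise, (8) reads
$$G^a(Q,F)'=\sum_\ell u_\ell\,G^{a+1}(Q_\ell,F_\ell),\qquad u_\ell=\ell^*Q^{a/2-1}Q_\ell^{-(a+1)/2}.$$
By (7), the $u_\ell$ are pairwise dissimilar, so it suffices to show that $u_\ell\notin\mathcal R'$.

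Suppose that $u_\ell=g'$ with $g=\rho\,Q^{a/2}Q_\ell^{-(a-1)/2}$ and $\rho$ rational. At a complex pole of $\rho$, the order of $g$ would be non-zero: it is non-integer at the roots of $QQ_\ell$ and negative elsewhere. The order of $g'$ would be one less, and hence smaller than the order of $u_\ell$. So $\rho$ is a non-zero polynomial, and $g$ is unbounded as $t\to\infty$. This contradicts $u_\ell=O(t^{-2})$.

*Second, suppose that $a=1$.* Write $P(Q,F)=Q^{1/2}M^1(Q,F)$. Combining (8) and (10) gives
$$P(Q,F)'=\sum_\ell\eta_\ell\,F_\ell(0)+\sum_{\ell,\mu}\eta_{\ell\mu}\,P(Q_{\ell\mu},F_{\ell\mu}), \tag{11}$$
where
$$\eta_\ell=\frac{\ell^*}{Q_\ell\,Q^{1/2}},\qquad \eta_{\ell\mu}=\frac{\ell^*\mu}{Q_\ell\,(QQ_{\ell\mu})^{1/2}} .$$

We claim that these functions are linearly independent modulo $\mathcal R'$. By (7), applied to $Q_\ell$, those with the same index $\ell$ are pairwise dissimilar. A similarity class therefore contains at most one of them for each $\ell$.

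Take one with index $\ell$, and let $z$ be a root of $Q_\ell$. By (7), this function has a simple pole at $z$, so every member of its class is meromorphic at $z$. Any other function of the list in this class has an index $\tilde\ell\ne\ell$, and $Q_{\tilde\ell}(z)\ne0$. Its square root cannot vanish at $z$, since that would create a branch point. It is therefore holomorphic at $z$. Thus every non-trivial combination within a class has a non-zero residue at one of these points, and it cannot be the derivative of a member of that class. This proves the claim.

If $F$ is not constant, at least one term remains in (11) after those with $F_\ell(0)=0$ are omitted, because each $F_\ell$ is either non-constant or a non-zero constant. By induction on $m$, the function $P(Q,F)$ has a height, which we denote by $h(Q,F)$. Put $\bar h(Q,F)=\max_\ell h(Q_\ell,F_\ell)$, with value $0$ if $F$ is constant. Then (11) also shows that
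$$\bar h(Q_\ell,F_\ell)<h(Q,F)\quad\text{for each }\ell\text{ in (6)}. \tag{12}$$

*Third, let $a$ be any positive integer.* We claim that there are constants $c_a>0$ such that, for odd $a$,
$$M^a(Q,F)\equiv c_aQ^{-a/2}P(Q,F)\pmod{\mathcal I_{h(Q,F)-1}}, \tag{13}$$
and, for even $a$,
$$M^a(Q,F)\equiv c_aQ^{-a/2}F(0)+\sum_\ell r_{a,Q,\ell}\,P(Q_\ell,F_\ell)\pmod{\mathcal I_{\bar h(Q,F)-1}}. \tag{14}$$
For $a=1$ this is the definition of $P$, and for $a=2$ it is (10). Assume the claim for $a$ and $a+1$, and apply (9).

If $a$ is odd, the sum in (9) lies in $\mathcal I_{h(Q,F)-1}$ by (14) and (12). This gives (13) for $a+2$, with $c_{a+2}=ac_a$. If $a$ is even, substitute (14) in the first term of (9) and (13) in the sum. This gives (14) for $a+2$, with $c_{a+2}=ac_a$ and
$$r_{a+2,Q,\ell}=Q^{-1}\{a\,r_{a,Q,\ell}+c_{a+1}\,\ell\,Q_\ell^{-(a+1)/2}\},$$
which has the stated form.

Since $F\ne0$, the right side of (14) has at least one non-zero term. Retaining the terms of greatest height completes the proof. ∎

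Recursions of the kind used in (9) go back to Dunnett and Sobel (1954) for bivariate $t$ probabilities, and they resemble the dimension-shift relations of Tarasov (1996) for Feynman integrals. Formula (11) is of the type of Schläfli's differential formula, which Aomoto (1977) iterated to express spherical volumes.

We can now characterize all linear relations among the densities.

**Proposition 4.** *Take finitely many pairs $(\theta_j,\nu_j)$ with a common $d$, arbitrary latent dimensions and $\nu_j\in(0,\infty]$. Group the indices according to the value of $(\xi_j,\Omega_j,\nu_j)$. For real $\pi_j$, we have $\sum_j\pi_jf_{\theta_j,\nu_j}=0$ if and only if*
$$\sum_{j\in J}\frac{\pi_j}{p_{\theta_j,\nu_j}}\,C_{\theta_j}(w)=0\qquad\text{for every group }J\text{ and every word }w .$$
*In that case $\sum_{j\in J}\pi_jf_{\theta_j,\nu_j}=0$ for each group $J$.*

*Proof.* Put $F^{(J)}=\sum_{j\in J}\pi_jF_{\theta_j}/p_{\theta_j,\nu_j}$. By Lemma 2, the displayed condition says that each $F^{(J)}$ vanishes on the set $X$ of its group. Sufficiency and the last assertion then follow from (2) and (3).

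For necessity, discard the groups for which $F^{(J)}$ vanishes on $X$, and suppose that some remain. Two groups with $\nu=\infty$ have non-proportional normal factors in (2). Two groups with the same finite $\nu$ have non-proportional functions $Q(y,1)$, because these are distinct and both have minimum $\nu$. Since all functions involved are real analytic, almost every line $y=y_0+ty_1$ has the following properties:

- the non-proportionalities just noted persist on the line;
- for each remaining group with $\nu<\infty$, the function $F^{(J)}$ is not identically zero on the plane $\{(ty_1+sy_0,s):t,s\in\mathbb R\}$;
- for each remaining group with $\nu=\infty$, the function $F^{(J)}(y_0+ty_1,1)$ has a height, by Lemma 2 applied with the direction $(y_1,0)$.

Restrict the relation to such a line, and apply Lemma 3 with $a=\nu+d$ to each group with finite $\nu$. Let $k$ be the greatest height obtained from any group. We get a non-empty sum $\sum_ir_iG_i\in\mathcal I_{k-1}$, where each $G_i$ has height $k$ and each $r_i$ is a normal factor, a power $Q^{-a/2}$, or a function $r_{a,Q,\ell}$. This contradicts Lemma 1 once we show that the $r_i$ are linearly independent.

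Consider a linear relation among the $r_i$ within one similarity class. A normal factor is alone in its class, so it cannot occur. Suppose that $r_{a,Q,\ell}$ occurs, and let $z$ be a root of $Q$. This function has a pole of exact order $a/2$ at $z$. The other $r_i$ in its class are of two kinds:

- powers $\tilde Q^{-\tilde a/2}$ with $\tilde Q\propto Q_\ell$, which are holomorphic at $z$;
- functions $r_{\tilde a,\tilde Q,\tilde\ell}$ with $\tilde Q_{\tilde\ell}\propto Q_\ell$, which are holomorphic at $z$ unless $\tilde Q\propto Q$.

By (7), each group supplies at most one function of the second kind to this class. Different groups with proportional forms have different values of $a$. Hence the poles at $z$ have distinct orders and cannot cancel.

Only powers $Q^{-a/2}$ can therefore occur. At a root of any one of these forms, the powers which are unbounded again have distinct orders. So the relation is trivial. ∎

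The main result follows.

**Theorem 5.** *Let $\theta$ and $\tilde\theta$ have the same $d$ and arbitrary latent dimensions $m$ and $\tilde m$, and let $\nu,\tilde\nu\in(0,\infty]$. Then $f_{\theta,\nu}=f_{\tilde\theta,\tilde\nu}$ if and only if*
$$\nu=\tilde\nu,\qquad \xi=\tilde\xi,\qquad \Omega=\tilde\Omega,\qquad C_\theta=c\,C_{\tilde\theta}\ \text{ for some }c>0 .$$
*The last condition is equivalent to $F_\theta=cF_{\tilde\theta}$ on $X$, and it is the same for all finite $\nu$.*

*Proof.* Apply Proposition 4 with weights $1$ and $-1$. A single density cannot vanish, so the two parameter values belong to one group, and their coefficients are proportional with $c=p_{\theta,\nu}/p_{\tilde\theta,\nu}$. The equivalence with $F_\theta=cF_{\tilde\theta}$ is Lemma 2. Conversely, these conditions make the densities proportional by (2) or (3), and hence equal. ∎

The theorem yields an explicit condition under which permutations are the only source of non-identifiability. Put $q_S=L_S^\top\Sigma_{SS}^{-1}L_S$, with $q_\emptyset=0$.

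**Corollary 6.** *Suppose that the quadratic forms $q_S$ of $\theta$ with $|S|\le2$ are pairwise distinct on $E$. If $f_{\theta,\nu}=f_{\tilde\theta,\tilde\nu}$ and $\tilde m\le m$, then $\tilde m=m$, $\tilde\nu=\nu$ and*
$$\tilde\theta=(\xi,\ \Omega,\ \Delta\Pi^\top,\ \Pi\tau,\ \Pi\bar\Gamma\Pi^\top) \tag{15}$$
*for a permutation matrix $\Pi$. For every $d,m,\nu,\xi,\Omega$ and $\tau$, the hypothesis holds for almost every $(\Delta,\bar\Gamma)$.*

*Proof.* For a word $w$, put $F^w=\sum_vC_\theta(wv)H_v$. Expanding each $F_S$ as in Lemma 2 shows that $F^w=\sum\varepsilon F_S$ on $X$, where the sum is over the chains with word $w$. By Theorem 5, $F^w=c\tilde F^w$.

We have $q_{\{i\}}=\ell_i^2$ and $q_{\{i,j\}}=\ell_i^2+\ell_{j|i}^2$. By hypothesis, all sequences of one or two distinct indices are therefore chains of $\theta$, with different words. For each such word $F^w=\pm F_S\ne0$, so $\tilde\theta$ has a chain with that word. Counting shows that $\tilde m=m$ and that these chains of $\theta$ and $\tilde\theta$ correspond one to one. Corresponding chains have the same sign, since all $F_S$ and $\tilde F_S$ are positive.

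Relabel $\tilde\theta$ so that $\tilde\ell_i=\ell_i$ for all $i$. Its chains $(i,j)$ and $(j,i)$ correspond to chains $(i,k)$ and $(j,l)$ of $\theta$. Then $q_{\{i,k\}}=\tilde q_{\{i,j\}}=q_{\{j,l\}}$, which forces $k=j$ and $l=i$. Hence $\tilde\ell_{j|i}=\ell_{j|i}$ for all $i\ne j$.

If $\rho_{ij}$ is the correlation of $W_i$ and $W_j$, direct calculation gives
$$\ell_i\ell_j-\ell_{j|i}\,\ell_{i|j}=\rho_{ij}\,q_{\{i,j\}},$$
so $\tilde\rho_{ij}=\rho_{ij}$. Thus $\tilde L=DL$ and $\tilde\Sigma=D\Sigma D$ for a positive diagonal matrix $D$. By (1), the last three components of $\tilde\theta$ are $\Delta D$, $D\tau$ and $D\bar\Gamma D$. Unit diagonals force $D=I_m$.

For the last assertion, evaluate the differences $q_S-q_T$ at $y=(1,0,\dots,0)^\top$, $s=0$. They are rational functions of $(\Delta,\bar\Gamma)$ which do not involve $\tau$. None is identically zero for $S\ne T$, as one sees by taking $\Sigma$ diagonal and $\ell_i=2^i$ at this point. ∎

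For $\nu<\infty$, the hypothesis holds for every admissible $\bar\Gamma$ if each set of at most three rows of the $m\times(d+1)$ matrix $(\Delta^\top,\tau)$ is linearly independent. In that case the forms $q_S$ with $|S|\le2$ have different null spaces.

## 3 Extensions and Consequences

### 3.1 The unified skew-elliptical class

To compare different latent dimensions under one generator, fix $N\ge\max(m,\tilde m)$. Let $(Z_1,Z_0)\in\mathbb R^d\times\mathbb R^N$ have a spherical density $g(\|z\|^2)$, and choose an $m\times N$ matrix $A$ with $AA^\top=\Sigma$. The SUE distribution with parameter $\theta$ and generator $g$ is the law of $Y=\xi+\Omega^{1/2}Z_1$ given $AZ_0\le L(Y,1)$. It is defined whenever this event has positive probability.

**Theorem 7.** *The following are equivalent:*

*(a) $\theta$ and $\tilde\theta$ give the same SUT distribution for some finite $\nu$;*

*(b) they give the same SUE distribution for every generator for which both are defined.*

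*If $\tau=0$, $\tilde\tau=0$ and $\xi=\tilde\xi$, these are also equivalent to:*

*(c) they give the same SUE distribution for some generator.*

*Proof.* Clearly (b) implies (a) and (c).

Assume (a). By Theorem 5, the locations and scales agree, and $F_\theta=cF_{\tilde\theta}$ on $\mathbb R^{d+1}$. Fix $y$, and let $\beta(r)$ be the proportion of the sphere of radius $r$ in $\mathbb R^N$ on which $Az\le L(y,1)$. Define $\tilde\beta$ likewise. For $v>0$,
$$F_\theta(vy,v)=K_N\,v^N\int_0^\infty r^{N-1}\exp(-v^2r^2/2)\,\beta(r)\,dr,$$
where $K_N$ depends only on $N$. Uniqueness of Laplace transforms gives $\beta=c\tilde\beta$ almost everywhere. Up to a factor free of $y$, the SUE density is
$$\int_0^\infty r^{N-1}g\{(y-\xi)^\top\Omega^{-1}(y-\xi)+r^2\}\,\beta(r)\,dr .$$
The two densities are thus proportional, which proves (b).

Now assume (c) and the additional conditions. The selection event depends only on the direction of $(Z_1,Z_0)$, which is uniform and independent of its length $R$. After selection, $Y-\xi$ is therefore distributed as $RV_\theta$, where $V_\theta$ is bounded, is independent of $R$, and has a law which does not involve $g$.

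For $b\ne0$, the density of $b^\top V_\theta$ is bounded near zero. Hence
$$\psi_\theta(\zeta)=\mathrm E\{(b^\top V_\theta)^\zeta;\ b^\top V_\theta>0\}$$
is holomorphic for $\operatorname{Re}\zeta>-1$. By (c),
$$\mathrm E(R^{it})\{\psi_\theta(it)-\psi_{\tilde\theta}(it)\}=0,\qquad t\in\mathbb R .$$
The first factor is non-zero near $t=0$, so $\psi_\theta=\psi_{\tilde\theta}$. By uniqueness of Fourier transforms, the laws of $b^\top V_\theta$ and $b^\top V_{\tilde\theta}$ agree on $(0,\infty)$. The same holds for $-b$, so the Cramér–Wold theorem shows that $V_\theta$ and $V_{\tilde\theta}$ have the same law. This gives (b). ∎

Thus no elliptical generator separates two parameter values which a Student generator fails to separate. The normal generator separates strictly fewer. For example, take $m=1$ and $\Delta=0$. Then $\tau$ disappears from (2), whereas Theorem 5 identifies it for every finite $\nu$.

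When $\tau=0$ and the location is known, part (c) extends the criterion of Theorem 5, and with it Corollary 6, to every generator. No smoothness or moment assumption is needed.

### 3.2 An identifiable sub-model and finite mixtures

With uncorrelated latent variables, the hypothesis of Corollary 6 can be replaced by a simpler one.

**Corollary 8.** *Suppose that $\theta$ and $\tilde\theta$ both have identity latent correlation matrices, and that neither $\Delta$ nor $\tilde\Delta$ has a zero column. Then $f_{\theta,\nu}=f_{\tilde\theta,\tilde\nu}$ implies $\tilde m=m$, $\tilde\nu=\nu$ and (15) for a permutation matrix $\Pi$.*

*Proof.* By Theorem 5 and (2), the triples $(\xi,\Omega,\nu)$ agree, and so do the SUN distributions with parameters $\theta$ and $\tilde\theta$. By Arellano-Valle and Azzalini (2006), the SUN moment generating function at $y$ is
$$\exp(y^\top\xi+y^\top\Omega y/2)\,\Phi_m(\tau+\Delta^\top\omega y;\bar\Gamma)/\Phi_m(\tau;\bar\Gamma).$$
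Let $\delta_i$ be the columns of $\Delta$, and put $\mu_i(y,s)=s\tau_i+\delta_i^\top\omega y$. Then $\prod_i\Phi(\mu_i)$ and $\prod_i\Phi(\tilde\mu_i)$ are proportional on $s=1$.

Apply Lemma 2 to these products, with $E=\mathbb R^d\times\{0\}$. No form is inert. We have $\kappa_S=1$ if $S$ contains $S_+=\{i:\mu_i(e)>0\}$, and $\kappa_S=0$ otherwise. Chains with the same index set have the same sign. Hence the longest words with non-zero coefficient list all the $\mu_i$ up to sign, with multiplicity, and the shortest list those with $i\in S_+$. Together they determine the $\mu_i$ up to order. ∎

**Corollary 9.** *Consider a mixture $\sum_{j=1}^n\pi_jf_{\theta_j,\nu_j}$ with positive weights and pairwise distinct triples $(\xi_j,\Omega_j,\nu_j)$. Suppose that a second mixture of this family, also with positive weights, has the same density, and that it has either at most $n$ components or pairwise distinct triples. Then the two mixtures have the same weights and component densities, up to order.*

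*Proof.* By Proposition 4, the equality holds separately for each triple. Since the weights are positive, both mixtures use the same $n$ triples, and under either assumption each triple occurs once in each mixture. Integration gives equality of the weights, and equality of the components follows. ∎

Corollary 6 or 8 can then be applied to each component. In particular, this covers the mixtures of canonical fundamental skew-$t$ distributions of Lee and McLachlan (2016), which have $\tau=0$ and $\bar\Gamma=I_m$. They are identifiable up to permutations of components and of latent variables, provided that the triples are distinct and no column of a skewness matrix is zero. Some restriction is necessary, since averaging the densities with $m=1$, $\tau=0$ and skewness $\pm\Delta$ gives a symmetric $t$ density for every $\Delta$.

### 3.3 Coincidences which are not permutations

Two examples show that the hypothesis of Corollary 6 cannot simply be dropped. Take $d=1$, $\xi=0$ and $\Omega=1$, and let $N_1,N_2,\dots$ be independent standard normal variables. By Theorems 5 and 7, both examples hold for every generator.

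1) Given a rooted forest on $\{1,\dots,m\}$, impose $N_i\le y$ at each root, and $N_i\le N_j$ whenever $j$ is the parent of $i$. The probability of these $m$ constraints is some $F_\theta$, and by exchangeability it is a positive multiple of $\Phi(y)^m$. All forests therefore give the same distribution. Since $\Phi(y)^m=m!\,H_{(y,\dots,y)}$ for $e=(1,0)$, no smaller latent dimension represents it.

   The forest can be recovered from $\theta$: the roots are the indices with $L_i\ne0$, and the edges are the pairs with $\Sigma_{ij}<0$. Adding either an isolated root or a common root at each step produces $2^{m-1}$ non-isomorphic forests. So at least that many parameter values, no two related by a permutation, share one distribution.

   The case $m=2$ reflects the familiar link between normal maxima and the skew-normal distribution (Loperfido, 2002). Explicitly, take $\Delta=(1,1)/\sqrt2$, $\bar\Gamma_{12}=1/2$ and $\tau=0$. Then (15) preserves the distribution, and yields a correlation matrix, for $\Pi=\begin{pmatrix}1&0\\-1&1\end{pmatrix}$. The "only if" part of the main proposition of Wang et al. (2023) therefore does not hold at every individual parameter value.

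2) Exchanging $N_1$ with $N_2$ and changing the sign of $N_3$ shows that
$$\Pr\{N_1\le y,\ N_2\le y,\ N_3\le\alpha(N_1-N_2)\}=\Phi(y)^2/2$$
for every real $\alpha$. This instance of modulation invariance (Azzalini and Capitanio, 2014, Chapter 1) gives a continuum of parameter values with $m=3$ and one distribution.

## 4 Discussion

For the SUT family, equality of two distributions reduces to equality of $(\xi,\Omega,\nu)$ and proportionality of the finitely many coefficients (5). The same coefficients govern finite mixtures, and they describe exactly the coincidences common to all elliptical generators. The results also support the proposal of Wang et al. (2023) to order the components of $\tau$ strictly: for fixed $m$, Corollary 6 shows that this identifies the parameter outside an explicit null set.

Two questions are not settled here. The first is whether a particular non-Student generator has additional coincidences when the location is unknown or $\tau\ne0$; beyond the normal case, Theorem 7 gives only a sufficient condition for equality in that setting. The second is whether a distribution always has finitely many representations of the smallest latent dimension. Theorem 5 tests any two parameter values, but it does not enumerate the solutions.
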